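# Sharp lower bounds for bias estimation by resampling, with a phase transition for the bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bias of a smooth statistic is about $c/n$, where $n$ is the sample size. The usual bootstrap estimator of $c$ needs $B\gg n$ replications to be consistent, and $B$ of order $n^2$ to converge at the rate $n^{-1/2}$. We determine how far these requirements can be lowered when the statistic is a black box. For quadratic functions of means of unknown features, subject to three moment bounds, we find the asymptotic minimax mean squared error over all estimators based on $B$ ordinary bootstrap replications, for $B$ at least of order $n$. The risk is conditional on the resampling weights. Consistency is possible if and only if $\liminf B/n\ge1$, and the rate $n^{-1/2}$ if and only if $\liminf B/n>1$. At $B=n$ the best rate is $n^{-1/4}$. These statements hold in a sufficiently large fixed dimension, and the exact constant is approached as the dimension grows. A ridge regression attains the bound, and keeps its rate for smooth functions of means and smooth Z-estimators. We also find the minimax risk when the weights may be chosen freely and adaptively.

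**KEYWORDS**

bias estimation, bootstrap, jackknife, minimax lower bound, phase transition, random matrices

## 1 | INTRODUCTION

Resampling has been used to estimate bias since the jackknife of Quenouille (1956) and the bootstrap of Efron (1979). Both methods require only that the statistic can be recomputed, and their cost is the number of recomputations. In this article we ask how small that number can be.

Our motivation comes from Dæhlen et al. (2024), whose focused information criterion (FIC) contains an estimate of the constant $c$ in the bias $c/n$ of a consistent estimator. Their Section 2.4 considers resampling for cases where no formula for $c$ is at hand. They observe that the average of $B$ bootstrap replications estimates $c$ with a Monte Carlo error of order $(n/B)^{1/2}$. Root-$n$ precision therefore costs about a million replications when $n=1000$. They also note that the $n$ evaluations of the jackknife may be too many. These observations concern two particular estimators, and leave open what the best procedure can do with the same budget.

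Several improvements of the bootstrap average are classical. Davison et al. (1986) balance the resamples or subtract a known linear approximation, and Efron (1990) makes one further evaluation, at the average of the resampling weights. Hall (1989) compares these methods, which all have Monte Carlo errors of order $B^{-1/2}$. Each needs something beyond an ordinary bootstrap run. From such a run alone, one can regress the replications on the resampling counts when $B>n$; see Davison and Hinkley (1997). This uses $n-1$ control variates. The cost of estimating their coefficients is given by Lavenberg and Welch (1981) for normal variables, and Portier and Segers (2019) allow the number of control variates to grow, though more slowly than $B$.

The closest lower bounds we know of are those of Wimmer et al. (2014), who estimate the trace of a matrix from freely chosen values of its quadratic form. The bootstrap problem differs in two ways. The evaluation points cannot be chosen, and the quadratic form is masked by an unknown linear term which is $\sqrt n$ times larger.

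We work with quadratic functions of means. Three constants $\tau$, $\sigma^2$ and $v\ge\sigma^2$ bound the variances of the linear, off-diagonal quadratic and diagonal quadratic parts of the statistic. Our main result, Theorem 2, shows that for $B$ at least of order $n$ and unrestricted dimension, the minimax risk given the bootstrap weights is asymptotic to $r+v/n$, where $r$ is the positive root of

$$B=\frac{\sigma^2}{r}+\frac{n\tau}{r+\tau}.\tag{1}$$

The lower bound covers all estimators, and a fixed dimension suffices to come within any prescribed factor of it. To our knowledge, this bound and the description of the transition at $B=n$ are new.

Three ideas are borrowed. Dicker (2016) proves minimaxity of ridge regression by means of the Marchenko–Pastur law, for normal designs and a fixed signal-to-noise ratio. El Karoui (2010) shows that the nonlinear part of a random kernel matrix acts as a ridge. Leave-one-out analysis of resolvents is standard in random matrix theory. In our problem the signal-to-noise ratio is of order $n$, so we need the resolvent near the hard edge of the spectrum. Results such as those of Cacciapuoti et al. (2013) assume independent entries, and we give a direct proof for bootstrap counts.

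Section 2 sets up the problem and solves it for freely chosen weights, which serves as a benchmark. Section 3 treats the ordinary bootstrap. Section 4 extends the upper bound beyond quadratic statistics. The random matrix arguments are in the Appendix.

## 2 | BIAS ESTIMATION FROM A BLACK BOX

### 2.1 | The framework

Let $Y_1,\dots,Y_n$ be i.i.d. from a distribution $F$ on a Euclidean space. Let the features $X_i=\phi(Y_i)$ be vectors with mean zero and finite fourth moments. For a probability vector $w$, put

$$T(w)=h\Big(\sum_{i=1}^n w_iX_i\Big),\qquad h(x)=\mu+a^Tx+x^TAx,$$

with $A$ symmetric. Centring the features is no restriction, since $h$ can be shifted. The estimator $\hat\mu=T(\mathbf 1/n)$ of $\mu$ has bias exactly $c/n$, where $c=\mathrm E X_1^TAX_1$.

Fix $\tau>0$ and $v\ge\sigma^2>0$. Let $\mathcal P_d$ contain all problems $(F,\phi,h)$ with at most $d$ features such that

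$$\mathrm{Var}(a^TX_1)\le\tau,\qquad 2\,\mathrm E(X_1^TAX_2)^2\le\sigma^2,\qquad \mathrm{Var}(X_1^TAX_1)\le v.\tag{2}$$

For normal features the last two left-hand sides are equal. We write $\mathcal P_\infty$ for the union of the classes.

A procedure knows the class, the data $Y_1,\dots,Y_n$ and $\hat\mu$. It does not know $\phi$ or $h$, and may evaluate $T$ at $B$ further weight vectors. We consider two cases.

- *Free weights.* The procedure chooses the vectors, possibly adaptively and at random. The minimax mean squared error for $c$ over $\mathcal P_d$ is denoted by $R_d^{\rm free}$.
- *Bootstrap weights.* The vectors are $N_1/n,\dots,N_B/n$, where the $N_b$ are the counts of independent bootstrap samples and are known to the procedure. The minimax mean squared error given the counts is the random variable $R_d^{\rm boot}$.

Write the $b$th weight vector as $w_b=(\mathbf 1+z_b)/n$, so that $z_b^T\mathbf 1=0$. Let $Z$ be the $B\times n$ matrix with rows $z_b^T$, and define

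$$y_b=n\{T(w_b)-\hat\mu\},\qquad s_b=|z_b|^2/n,\qquad K=ZZ^T/n.$$

Let $\tilde Z$ have entries $z_{bi}^2-s_b$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The symbol $\circ$ is the entrywise product and $\succeq$ the positive semidefinite order.

### 2.2 | Linear estimators

All our upper bounds come from the following calculation.

**Lemma 1.** *Fix $Z$ and a vector $\lambda$ with $\lambda^Ts=1$, and put $u=Z^T\lambda$. On $\mathcal P_\infty$, the estimator $\lambda^Ty$ is unbiased for $c$, and its variance is at most*

$$\frac vn+\Big(\sqrt\tau\,|u|+\frac{\sqrt v}{n}\,|\tilde Z^T\lambda+2u|\Big)^2+\sigma^2\Big\{\lambda^T(K\circ K)\lambda+\frac{2|u|^2}{n}-\frac1n\Big\}.\tag{3}$$

*Proof.* Let $W=n^{-1}\{Z^T\mathrm{diag}(\lambda)Z+u\mathbf 1^T+\mathbf 1u^T\}$. Then

$$\lambda^Ty=\sum_iu_i\,a^TX_i+\sum_{i,j}W_{ij}X_i^TAX_j,$$

and $\mathrm{Tr}\,W=1$ gives unbiasedness. The terms belonging to pairs $i<j$ are uncorrelated with each other and with the remaining terms. Their total variance is at most $\sigma^2(\|W\|_F^2-1/n)$, which is the last term of (3).

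The diagonal of $W$ is $\mathbf 1/n+(\tilde Z^T\lambda+2u)/n$. Both $u$ and $\tilde Z^T\lambda$ sum to zero, so $n^{-1}\sum_iX_i^TAX_i$ is uncorrelated with what is left. Minkowski's inequality now gives the first two terms. ∎

### 2.3 | A reduction for lower bounds

We use the van Trees inequality (Gill & Levit, 1995). For a smooth prior density vanishing at the ends of its support, the Bayes risk is at least $1/(\bar I+I_0)$. Here $\bar I$ is the prior mean of the Fisher information, and $I_0$ is the Fisher information of the prior. A squared cosine prior on an interval of length $\ell$ has $I_0=4\pi^2/\ell^2$, and all scalar priors below are of this kind.

Call a procedure *blind* if it does not use $Y_1,\dots,Y_n$ except through the values of $T$.

**Lemma 2.** *Fix $0<\varepsilon<1$. Consider a prior on $h$ and on the law of $d-1$ features, under which the left-hand sides of (2) are at most $\tau$, $(1-\varepsilon)\sigma^2$ and $\sigma^2$. For either kind of weights, let $R_0$ be the least Bayes risk of randomised blind procedures. Then the minimax risk over $\mathcal P_d$ is at least*

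$$R_0+\{1-o(1)\}(1-\varepsilon)^2(v-\sigma^2)/n,$$

*where the $o(1)$ term does not depend on the prior or the weights.*

*Proof.* If $v>\sigma^2$, choose $0<\theta_0\le\varepsilon$ with $2(v-\sigma^2)\theta_0\le\varepsilon\sigma^2$, and define $L$ by $L^4\theta_0=v-\sigma^2$. Add an independent feature which equals $\pm L$ with probability $\theta/2$ each and is zero otherwise, and add its square to $h$. Give $\theta$ an independent prior on $[(1-\varepsilon)\theta_0,\theta_0]$.

This increases $c$ by $L^2\theta$. The last two left-hand sides of (2) increase by $2L^4\theta^2\le\varepsilon\sigma^2$ and $L^4\theta(1-\theta)\le v-\sigma^2$, so (2) still holds. Reveal the $n$ values of the new feature. The two parts of $c$ are then independent a posteriori, and their Bayes risks add. The van Trees inequality for a binomial proportion gives the stated bound for blind procedures.

It remains to make the data useless. Let $Y$ be uniform on $[0,1)$, and let $\Phi$ map the uniform law to the law of the features. For an integer $J$, put

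$$\phi(y)=\Phi\{(Jy+\xi_{\lfloor Jy\rfloor})\bmod 1\}.$$

The features have the required law for every choice of shifts $\xi_0,\dots,\xi_{J-1}$. Give the shifts independent uniform priors. With probability at least $1-n^2/J$, the numbers $\lfloor JY_i\rfloor$ are distinct. Given any such data, the arguments of $\Phi$ are independent and uniform, so every procedure acts as a blind one. Now let $J\to\infty$. ∎

### 2.4 | Freely chosen weights

The lower bound in the next theorem rests on rotation invariance, as in Wimmer et al. (2014).

**Theorem 1.** *If $2\le d\le\infty$ and $n,B\to\infty$, then*

$$R_d^{\rm free}\sim\frac vn+\sigma^2\Big(\frac1B-\frac1n\Big)_+.$$

*When $B$ divides $n$, the jackknife with $B$ equal groups attains this risk asymptotically.*

*Proof.* Let $k$ be the largest even integer below $\min(B,n)$. Let $P_k$ be the projection onto the discrete sine and cosine vectors with frequencies $1,\dots,k/2$. Its diagonal is constant. Take $z_1,\dots,z_{k+1}$ to be unit vectors forming a centred regular simplex in its range, and take equal $\lambda_b$ with $\lambda^Ts=1$. Then $u=0$ and $W=P_k/k$, so (3) equals $v/n+\sigma^2(1/k-1/n)$. The same calculation covers the grouped jackknife, with the projection onto the $k=B-1$ group contrasts.

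For the lower bound, let $X\sim\mathrm N(0,c)$ and $h(x)=x^2$. Give $c$ a prior on $[(1-\varepsilon)c_0,c_0]$, where $2c_0^2=(1-\varepsilon)\sigma^2$. Reveal $\sum_iw_iX_i$ at each evaluation, and orthonormalise the weight vectors as they are chosen. Given the past, the coordinate of $(X_1,\dots,X_n)$ along each new direction is $\mathrm N(0,c)$. Any blind procedure can therefore be simulated from $\min(B+1,n)$ independent $\mathrm N(0,c)$ variables. By the van Trees inequality,

$$R_0\ge\{1-o(1)\}(1-\varepsilon)^3\sigma^2/\min(B,n).$$

Apply Lemma 2 and let $\varepsilon\to0$. ∎

In particular, no procedure matches the worst-case risk of the full jackknife with at most $(1-\varepsilon)n$ evaluations.

## 3 | THE ORDINARY BOOTSTRAP

We begin with an informal argument. Roughly,

$$y_b=c\,s_b+\sum_iz_{bi}\,a^TX_i+\text{an error of variance }\sigma^2.$$

This is a regression with $n-1$ nuisance coefficients of variance $\tau$. It suggests the covariance matrix $\Lambda=\tau ZZ^T+\sigma^2I$ and the ridge estimator

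$$\hat c_\eta=\frac{s^T(ZZ^T+\eta I)^{-1}y}{s^T(ZZ^T+\eta I)^{-1}s},\tag{4}$$

with $\eta=\sigma^2/\tau$. The errors are in fact neither independent nor normal. They are values of one quadratic form of bounded rank, which a nonlinear procedure might exploit. The next theorem shows that the possible gain vanishes as the bound on the rank grows.

The root of (1) is

$$r=\frac{(n-B)\tau+\sigma^2+\sqrt{\{(n-B)\tau+\sigma^2\}^2+4B\sigma^2\tau}}{2B}.\tag{5}$$

**Theorem 2.** *Suppose that $B\ge\beta_1n$ for some $\beta_1>0$, and let $n\to\infty$.*

*(a) We have $R_\infty^{\rm boot}\le\{1+o_{pr}(1)\}(r+v/n)$. If $B=O(n)$, this bound is achieved by $\hat c_\eta$ with $\eta=\sigma^2/\tau$.*

*(b) For every $\varepsilon>0$ there is a finite $d$, depending only on $\varepsilon,\beta_1,\tau,\sigma$ and $v$, such that*

$$\liminf_{n\to\infty}\Pr\{R_d^{\rm boot}\ge(1-\varepsilon)(r+v/n)\}\ge1-\varepsilon.$$

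*Consequently, $R_\infty^{\rm boot}/(r+v/n)\to1$ in probability.*

Formula (5) has three regimes:

$$r\sim\begin{cases}\tau(n-B)/B&\text{if }(B-n)/\sqrt n\to-\infty,\\[2pt] \big(\sqrt{\tau^2x^2+4\sigma^2\tau}-\tau x\big)/(2\sqrt n)&\text{if }(B-n)/\sqrt n\to x\in\mathbb R,\\[2pt] \sigma^2/(B-n)&\text{if }(B-n)/\sqrt n\to\infty.\end{cases}\tag{6}$$

At $B=n$ the minimax risk is thus asymptotic to $\sigma\sqrt{\tau/n}$, which corresponds to the rate $n^{-1/4}$.

**Corollary 1.** *There is a finite $d_0$ such that the following holds for $d_0\le d\le\infty$ and every sequence $B=B_n$. The risk $R_d^{\rm boot}$ is $o_{pr}(1)$ if and only if $\liminf B/n\ge1$. It is $O_{pr}(1/n)$ if and only if $\liminf B/n>1$.*

*Proof.* Sufficiency follows from Theorem 2(a) and (6). For necessity we may increase $B$ to at least $n/2$, since more replications cannot increase the risk. Take $d_0$ from Theorem 2(b) with $\varepsilon=\beta_1=1/2$. Along a subsequence with $B/n\to\beta$, (6) shows that $r$ is bounded away from zero if $\beta<1$, and that $nr\to\infty$ if $\beta\le1$. ∎

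### 3.1 | The upper bound

We need two lemmas on the bootstrap counts. Both are proved in the Appendix. We write $B\asymp n$ when $B/n$ is bounded away from zero and infinity.

**Lemma 3.** *If $B\asymp n$, then $\max_b|s_b-1|=o_{pr}(1)$, $|s-\mathbf 1|=O_{pr}(1)$, $\|\tilde Z\|=o_{pr}(n)$ and*

$$\|K\circ K-I-ss^T/(n-1)\|=o_{pr}(1).$$

**Lemma 4.** *If $B\asymp n$, then $r\,\mathrm{Tr}\,\Lambda^{-1}$ and $r\,s^T\Lambda^{-1}s$ tend to one in probability. If also $\limsup B/n<1$, then $\|\Lambda^{-1}\|=o_{pr}(1)$.*

*Proof of Theorem 2(a).* Suppose that $B=O(n)$. By Lemma 3, the bound (3) is at most

$$v/n+O(n^{-2})+\{1+o_{pr}(1)\}(\tau|u|^2+\sigma^2|\lambda|^2),$$

uniformly in $\lambda$. For the coefficients in (4), the last factor is $\lambda^T\Lambda\lambda=1/s^T\Lambda^{-1}s$, and Lemma 4 applies.

By passing to subsequences, it remains to treat $B/n\to\infty$. Equation (1) gives $r\le\sigma^2/(B-n)$ whenever $B>n$. Using only the first $\beta n$ replications, for a fixed integer $\beta>1$, therefore gives a risk of at most $\{1+o_{pr}(1)\}\{v+\sigma^2/(\beta-1)\}/n$. Let $\beta\to\infty$. ∎

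### 3.2 | The lower bound

We construct a statistic whose quadratic part becomes exactly normal once some of the features are revealed. Let $U_1,\dots,U_k\in\{-1,1\}^n$ consist of independent random signs, independent of $Z$. Put

$$f_j=ZU_j/\sqrt n,\qquad D_j=\mathrm{diag}(f_j),\qquad\delta=\frac1k\sum_{j=1}^kf_j\circ f_j,\qquad\Delta=\mathrm{diag}(\delta).$$

For $B$ in a range $\beta_1n\le B\le\beta_2n$, we write $o_k(1)$ for a random variable $\xi$ such that

$$\lim_{k\to\infty}\limsup_{n\to\infty}\sup_B\Pr(|\xi|>t)=0\quad\text{for every }t>0.$$

The next lemma is also proved in the Appendix.

**Lemma 5.** *Let $\beta_1n\le B\le\beta_2n$. For each $k\ge20$, the matrix $\Delta$ is invertible with probability tending to one. On that event,*

$$\frac1k\sum_{j=1}^kD_jKD_j\succeq\{1-o_k(1)\}\Delta+\frac{\delta\delta^T}{n},\tag{7}$$

$$\delta^T(\tau ZZ^T+\sigma^2\Delta)^{-1}\delta\le\{1+o_k(1)\}/r.\tag{8}$$

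*Proof of Theorem 2(b).* Fix a small $\varepsilon>0$, and choose $\beta_2$ such that $r\le\varepsilon v/n$ when $B\ge\beta_2n$. For such $B$, Theorem 1 gives $R_d^{\rm boot}\ge R_d^{\rm free}\ge\{1-o(1)\}v/n$, which suffices. We may thus assume $\beta_1n\le B\le\beta_2n$.

Take $2k+1$ independent features, of which $x_0,x_1,\dots,x_k$ are standard normal and $x_1',\dots,x_k'$ are random signs. Let

$$h=\sqrt\tau\,x_0+\frac{\sigma_1}{\sqrt k}\sum_{j=1}^kx_jx_j'+\frac ck\sum_{j=1}^k(x_j')^2,\qquad\sigma_1^2=(1-2\varepsilon)\sigma^2.$$

The bias constant is $c$, and the left-hand sides of (2) are $\tau$, $\sigma_1^2+2c^2/k$ and $\sigma_1^2$. Give $c$ a prior on $|c|\le\sigma\sqrt{\varepsilon k/2}$. Then Lemma 2 applies, and $I_0=O(1/k)$.

Let $U_j$ be the vector of sample values of $x_j'$, and put $g_j=\mathbf 1^TU_j/\sqrt n$. Reveal $U_1,\dots,U_k$ and the sample means of $x_1,\dots,x_k$. Their law does not depend on $c$. Since $Z\mathbf 1=0$, the vector $y$ is conditionally normal. Its mean is a known vector plus $cq$, and its covariance is $\Sigma$, where

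$$q=\delta+\frac2k\sum_jg_jf_j,\qquad\Sigma=\tau ZZ^T+\frac{\sigma_1^2}{k}\sum_j(g_jI+D_j)K(g_jI+D_j).$$

The value $\hat\mu$ is conditionally normal and independent of $y$. Its Fisher information for $c$ is $(k^{-1}\sum_jg_j^2)^2/(n\tau)=o_{pr}(1)$.

We now bound the information $q^T\Sigma^{-1}q$ in $y$. First,

$$(g_jI+D_j)K(g_jI+D_j)\succeq(1-\varepsilon)D_jKD_j-\varepsilon^{-1}g_j^2K.$$

The negative term is absorbed by $\tau ZZ^T=n\tau K$. Together with (7), this gives

$$\Sigma\succeq\{1-3\varepsilon-o_k(1)\}\Sigma_0,\qquad\Sigma_0=\tau ZZ^T+\sigma^2\Delta+\sigma^2\delta\delta^T/n.$$

By (8) and the Sherman–Morrison formula,

$$\delta^T\Sigma_0^{-1}\delta\le\frac{1+o_k(1)}{r+\sigma^2/n}.$$

Furthermore, $q-\delta=Z\rho$ with $\rho=2k^{-1}n^{-1/2}\sum_jg_jU_j$, and $\mathrm E|\rho|^2\le4/k+4/n$. Hence

$$(q-\delta)^T\Sigma_0^{-1}(q-\delta)\le|\rho|^2/\tau=o_k(1).$$

As $B\ge\beta_1n$, the number $r$ is bounded. The last quantity, the information in $\hat\mu$ and $I_0$ are therefore all negligible relative to $1/(r+\sigma^2/n)$.

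By the van Trees inequality, the Bayes risk given $Z$ and the revealed variables is at least

$$\{1-3\varepsilon-o_k(1)\}(r+\sigma^2/n).$$

The $o_k(1)$ term may be taken to lie in $[0,1]$, so it remains $o_k(1)$ after averaging given $Z$. Lemma 2 adds $\{1-o(1)\}(1-\varepsilon)^2(v-\sigma^2)/n$. Since $\varepsilon$ was arbitrary, the claim follows with $d=2k+2$ for a sufficiently large $k$. ∎

### 3.3 | An example with two means

The obstruction to consistency can be seen with two fixed statistics.

**Proposition 1.** *Let $(\bar X,\bar X')$ be the mean of $n$ bivariate standard normal observations. The statistics $\bar X$ and $\bar X+(\bar X')^2$ have $c=0$ and $c=1$. If $\limsup B/n<1$, no blind procedure with bootstrap weights is consistent for both.*

*Proof.* We may assume $B\ge n/2$. Reveal the vector $U$ of second coordinates, and put $f=ZU/\sqrt n$, $g=\mathbf 1^TU/\sqrt n$ and $q=f\circ f+2gf$. Take $\tau=\sigma=1$ in Lemma 4. With probability tending to one, $ZZ^T$ is invertible and $(ZZ^T)^{-1}\preceq2\Lambda^{-1}$.

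The two conditional laws of $(y,n\hat\mu)$ are normal with a common covariance. Their squared Mahalanobis distance is at most $2q^T\Lambda^{-1}q+g^4/n$. By Lemmas 3 and 4, and since $\mathrm{Tr}(\Lambda^{-1}K)\le B/n$,

$$\mathrm E(q^T\Lambda^{-1}q\mid Z)=s^T\Lambda^{-1}s+\mathrm{Tr}\{\Lambda^{-1}(2K\circ K+4K)\}=O_{pr}(1).$$

The distance is thus bounded in probability, and no test separates the two cases consistently. ∎

## 4 | SMOOTH STATISTICS

The coefficients in (4) depend only on $\eta$ and the counts, so the estimator can be applied to any statistic. Its rate survives a cubic remainder and does not depend on the choice of $\eta$.

**Theorem 3.** *Fix $F$, centred features with finite fourth moments, and a quadratic $h$ with bias constant $c$. Put $\bar X_w=\sum_iw_iX_i$. Suppose that a statistic $T$ satisfies*

$$|T(w)-h(\bar X_w)|\le C|\bar X_w|^3\quad\text{whenever }|\bar X_w|\le\varepsilon_0,\tag{9}$$

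*for constants $C,\varepsilon_0>0$. If $B\asymp n$ and $\eta>0$ is fixed, then $\hat c_\eta-c=O_{pr}(\sqrt r)$, where $r$ is computed with any fixed $\tau,\sigma>0$.*

*Proof.* By (6), the order of $r$ does not depend on $\tau$ and $\sigma$. Choose the constants in (2) so large that they cover $h$, with $\sigma^2/\tau=\eta$. Since $r\ge\sigma^2/B$, Theorem 2(a) proves the claim for $h$.

By (A1) in the Appendix, the conditional mean of $|\bar X_{w_b}|^6$ given the data is $O_{pr}(n^{-3})$. Hence $\sum_b|\bar X_{w_b}|^6=O_{pr}(n^{-2})$. By (9), replacing $h$ with $T$ changes $y$ by a vector of length $O_{pr}(1)$. Finally, $\sigma^2|\lambda|^2\le\lambda^T\Lambda\lambda=O_{pr}(r)$, and the Cauchy–Schwarz inequality completes the proof. ∎

By Taylor's theorem, (9) holds for three times continuously differentiable functions of means.

It also holds for each coordinate of the local root of a smooth estimating equation $\sum_iw_i\xi(Y_i,\theta)=0$. Assume that $\mathrm E\xi(Y,\theta_0)=0$, that $\xi$ has three continuous derivatives near $\theta_0$, and that $J=-\mathrm E\,\partial\xi(Y,\theta_0)$ is invertible. As features, take the centred versions of $\xi$, $\partial\xi$ and $\partial^2\xi$ at $\theta_0$ and of an envelope of $\partial^3\xi$, all assumed to have finite fourth moments. Write $x=(x_0,x_1,x_2,x_3)$ for their weighted mean. For small $|x|$, the map $\theta\mapsto\theta+J^{-1}\sum_iw_i\xi(Y_i,\theta)$ contracts a fixed ball around $\theta_0$. Taylor expansion at its fixed point gives

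$$\theta-\theta_0=J^{-1}x_0+J^{-1}x_1J^{-1}x_0+\tfrac12J^{-1}(\mathrm E\,\partial^2\xi)[J^{-1}x_0,J^{-1}x_0]+O(|x|^3).$$

In these two cases, $c$ is the constant in Theorems 1 and 5 of Dæhlen et al. (2024). An estimate $\hat c$ enters their FIC through $2\hat b\hat c/n$, where $\hat b$ estimates the limiting bias $b$ of a candidate model. When $b\ne0$, the error that $\hat c$ causes in this term is $o_{pr}(1/n)$ exactly when $\hat c$ is consistent. Under (9), $n$ ordinary replications achieve this.

For a sense of scale, take $n=1000$ and $\tau=\sigma^2=1$. Formula (5) gives $r\approx1.0$, $0.032$ and $0.0010$ for $B=500$, $1000$ and $2000$. The plain bootstrap average has Monte Carlo variance about $n\tau/B$, and needs a million replications to reach the last value.

## 5 | CONCLUDING REMARKS

For $B$ well above $n$, the Monte Carlo part of the risk is $\sigma^2/(B-n)$. An ordinary bootstrap run thus spends its first $n$ replications on learning the linear part of the statistic, and no analysis of the output can avoid this. Balanced resampling, Efron's additional evaluation and the grouped jackknife avoid it by cancelling the linear part in the design. Theorems 1 and 2 show that, in our framework, some departure from the ordinary design is necessary for consistency when $\limsup B/n<1$.

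The results have limits. The lower bounds treat the feature map as unknown and arbitrary, and need not hold if it is known or is smooth in a low-dimensional observation. The dimension $d_0$ in Corollary 1 is not made explicit. For statistics that are not quadratic we have proved the rate of the upper bound but not its constant. Nonsmooth statistics, such as sample quantiles, are not covered.

## APPENDIX A. PROOFS OF THE MATRIX LEMMAS

Put $p=n-1$ and $P=I-\mathbf 1\mathbf 1^T/n$. The $L^q$ norm is written $\|\cdot\|_q$. Constants $C$ may change from line to line, but do not depend on $n$ or $k$.

### A.1 Moments of the bootstrap counts

A row of $Z$ has the form $z=\sum_{l=1}^n\epsilon_l$. The $\epsilon_l$ are independent, and each is a uniformly chosen column of $P$. In particular, $\mathrm Ez=0$ and $\mathrm Ezz^T=P$.

**Lemma 6.** *For $q\ge2$, $x\in\mathbb R^n$ and symmetric $M=PMP$,*

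$$\|z^Tx\|_q\le C_q|x|,\qquad\|z^TMz-\mathrm{Tr}\,M\|_q\le C_q\|M\|_F.\tag{A1}$$

*If $x=Px$, then $\mathrm E\{(z^Tx)(z^TMz)\}=\sum_ix_iM_{ii}$.*

*Proof.* The first bound is Rosenthal's inequality. For the second, note that $\sum_l\epsilon_l^TM\epsilon_l-\mathrm{Tr}\,M=\sum_iz_iM_{ii}$, which is covered by the first.

The sum over distinct indices is four times the average of $(\sum_{l\in S}\epsilon_l)^TM(\sum_{l\notin S}\epsilon_l)$ over all subsets $S$. Each such product is distributed as a conditional expectation of $z^TMz'$, where $z'$ is an independent copy of $z$. This standard decoupling bounds the $L^q$ norm of the sum by $4\|z^TMz'\|_q$. Two applications of the first bound and Minkowski's inequality give $\|z^TMz'\|_q\le C_q\|M\|_F$.

In the third moment, only terms with three equal indices $l$ contribute. ∎

### A.2 Proof of Lemma 3

By (A1), $\|s_b-1\|_4\le Cn^{-1/2}$, which proves the two claims on $s$.

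The rows of $\tilde Z$ satisfy $\mathrm E|\tilde z_1|^4\le Cn^2$ and $\tilde z_1^T\tilde z_2=z_1^TP\,\mathrm{diag}(\tilde z_2)Pz_1$. The matrix in the last expression has trace zero, so $\mathrm E(\tilde z_1^T\tilde z_2)^2\le Cn$. Hence $\mathrm E\|\tilde Z\|^4\le\mathrm E\|\tilde Z\tilde Z^T\|_F^2\le Cn^3$.

The matrix $K\circ K-ss^T/p$ is the Gram matrix of $\xi_b=z_bz_b^T/n-s_bP/p$ in the Frobenius inner product. Its diagonal entries $s_b^2(1-1/p)$ tend to one uniformly. Let $O$ be its off-diagonal part.

For symmetric $M$ we have $\langle\xi_1,M\rangle=z_1^TM_0z_1/n$, where $M_0=PMP-\mathrm{Tr}(PMP)P/p$. Thus $\|\langle\xi_1,M\rangle\|_4\le C\|M\|_F/n$. It follows that $\mathrm EO_{12}^4\le Cn^{-4}$, and that the operator $\mathcal S=\mathrm E(\xi_1\otimes\xi_1)$ has norm at most $Cn^{-2}$. Its trace is at most $\mathrm Es_1^2\le C$.

In $\mathrm E\,\mathrm{Tr}\,O^4$, each term with four distinct indices equals $\mathrm{Tr}\,\mathcal S^4\le Cn^{-6}$. There are $O(B^3)$ other terms, each at most $Cn^{-4}$. Therefore $\mathrm E\|O\|^4\le C/n$. ∎

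### A.3 Proof of Lemma 4

Put $\eta=\sigma^2/\tau$ and $G=(ZZ^T+\eta I)^{-1}=\tau\Lambda^{-1}$. Let $m>0$ solve

$$B=\eta m+\frac{pm}{1+m}.$$

Then $\tau/m$ is (5) with $p$ in place of $n$. The derivative of $\log r$ with respect to $n$ is $O(B^{-1/2})$, so $\tau/m\sim r$. We must show that $\mathrm{Tr}\,G$ and $s^TGs$ are $m\{1+o_{pr}(1)\}$. By passing to subsequences, assume $B/n\to\beta$. We call $\beta<1$ case I and $\beta\ge1$ case II.

Let $H_+=P(Z^TZ+\eta I)^{-1}P$, and let $H$ be the same matrix without the last row $z=z_B$. Define

$$t=\mathrm{Tr}\,H,\qquad\pi=\frac1{1+t},\qquad\omega=\|H\|_F,\qquad Q=z^THz,\qquad M=B\,\mathrm E\pi,$$

and define $t_+$ and $\pi_+$ from $H_+$ in the same way. Since $\|H\|\le1/\eta$, we have $\pi\omega^2\le1/\eta$ and $\pi\ge1/(Cn)$. In case I, $t\ge(p-B)/\eta$, so that $\pi\le C/n$ and $M\asymp1$. The usual resolvent identities are

$$\eta G_{BB}=\frac1{1+Q},\quad H_+z=\frac{Hz}{1+Q},\quad t-t_+=\frac{z^TH^2z}{1+Q}\le\frac1\eta,\quad\eta\,\mathrm{Tr}\,G=B-p+\eta t_+.\tag{A2}$$

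Write $\mathrm E_0$ for expectation over $z$, given the other rows.

*Step 1: bounds for one row.* In this step, norms refer to $\mathrm E_0$. By (A1), $\|Q-t\|_q\le C\omega$. Since $(1+Q)^{-1}\le2\pi+4\pi^2(Q-t)^2$, we get $\|(1+Q)^{-1}\|_q\le C\pi$. Using the identity $(1+Q)^{-1}=\pi-\pi(Q-t)/(1+Q)$ once and twice gives

$$\Big\|\frac1{1+Q}-\pi\Big\|_q\le C\pi^2\omega,\qquad\Big\|\frac1{1+Q}-\pi+\pi^2(Q-t)\Big\|_q\le C\pi^3\omega^2.\tag{A3}$$

Also, $\|1+Q\|_4\le C/\pi$. If $V\ge0$ satisfies $\|V\|_2\le C\,\mathrm E_0V$, the Cauchy–Schwarz inequality therefore yields

$$\mathrm E_0\frac V{(1+Q)^2}\ge\frac{(\mathrm E_0V)^2}{\mathrm E_0\{V(1+Q)^2\}}\ge\frac{\pi^2\,\mathrm E_0V}C.\tag{A4}$$

*Step 2: we show that*

$$B\,\mathrm E(\pi^3\omega^2)=o(M).\tag{A5}$$

In case I, the left-hand side is $O(1/n)$. In case II, use $\sum_bz_b^TH_+^2z_b\le t_+$. Multiply by $\pi_+$, and use exchangeability of the rows, (A2) and $\pi_+\ge\pi$. This gives

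$$B\,\mathrm E\{\pi\,z^TH^2z/(1+Q)^2\}\le1.$$

By (A4) with $V=z^TH^2z$, the left-hand side of (A5) is bounded.

It remains to see that $M\to\infty$ in case II. We have $\eta\,\mathrm E\,\mathrm{Tr}\,G\le CM$, so (A2) gives $\eta\,\mathrm Et\le1+p-B+CM$. If $M$ were bounded along a subsequence, then $\mathrm Et=o(n)$ there. Jensen's inequality would give $M\ge B/(1+\mathrm Et)\to\infty$, a contradiction.

*Step 3: the trace.* By (A2), $\pi_+\le C\pi$ and $\mathrm E_0(\pi_+-\pi)\le C\pi^3\omega^2$. By (A5) and the Cauchy–Schwarz inequality, $B\,\mathrm E(\pi^2\omega)=o(M)$. Summing (A3) over the rows now gives

$$\mathrm E|\eta\,\mathrm{Tr}\,G-B\pi_+|=o(M).$$

By (A2), the expression inside the absolute value is $-\Psi(\pi_+)$, where

$$\Psi(x)=Bx-B+p-\eta(1/x-1).$$

This function has derivative at least $B$ and vanishes at $\eta m/B$. Hence $\mathrm E|B\pi_+-\eta m|=o(M)$, and so

$$M\sim\eta m,\qquad\mathrm E|B\pi-M|=o(M),\qquad\mathrm E|\mathrm{Tr}\,G-m|=o(m).\tag{A6}$$

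*Step 4: the diagonal.* The skewness of the counts will enter through $\gamma^2=\sum_i(H_{ii}-t/n)^2$. We show that

$$B\,\mathrm E(\pi^2\gamma^2)=o(M).\tag{A7}$$

Let $H'$ be defined as $H$, but from at most $(1-\varepsilon)p$ rows, where $\varepsilon>0$ is fixed. Its trace is at least $\varepsilon p/\eta$. By the Sherman–Morrison formula, (A1) and Step 1, removing one row changes $H'_{ii}$ by $O(1/n)$ in every $L^q$. Burkholder's inequality for the martingale that exposes the rows gives

$$\|H'_{ii}-\mathrm EH'_{ii}\|_8=O(n^{-1/2}).$$

By symmetry, $\mathrm EH_{ii}'$ does not depend on $i$. In case I, take $H'=H$. Then $\mathrm E\gamma^2=O(1)$, and (A7) follows.

In case II, form $H'$ from the first $\lfloor(1-\varepsilon)p\rfloor$ rows, so that $H\preceq H'$ for large $n$. Applying (A2) and (A6) to these rows shows that $\mathrm EH'_{ii}=\varepsilon/\eta+o(1)$. Outside an event of probability $O(n^{-3})$, all $H_{ii}$ are thus at most $2\varepsilon/\eta$, and then $\gamma^2\le2\varepsilon t/\eta$. Since $\pi^2\gamma^2$ is bounded,

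$$\mathrm E(\pi^2\gamma^2)\le(2\varepsilon/\eta)\mathrm E\pi+O(n^{-3}).$$

As $\varepsilon$ is arbitrary, (A7) follows.

*Step 5: the mean of $\mathbf 1^TG\mathbf 1$.* Put

$$S_+=\eta\mathbf 1^TG\mathbf 1=\min_x\{|\mathbf 1-Zx|^2+\eta|x|^2\}.$$

Let $S$ and $x$ be the minimum and the minimiser without the last row, and put $\zeta=1-z^Tx$. Then $x=Px$ and $\eta|x|^2\le S$. The residual vector $e=\eta G\mathbf 1$ satisfies $\sum_be_b=S_+$ and $\sum_be_b^2\le S_+$. The least squares updating formulas give

$$e_B=\frac\zeta{1+Q},\qquad S_+-S=\frac{\zeta^2}{1+Q}.$$

By exchangeability and (A4) with $V=\zeta^2$,

$$B\,\mathrm E\{\pi^2(1+|x|^2)\}\le C\,\mathrm ES_+.\tag{A8}$$

Lemma 6 gives $|\mathrm E_0\{(z^Tx)(Q-t)\}|\le|x|\gamma$. The second bound in (A3) therefore implies

$$|\mathrm E_0e_B-\pi|\le C\pi(1+|x|)(\pi\gamma+\pi^2\omega^2).$$

Apply the Cauchy–Schwarz inequality, together with (A5), (A7), (A8) and $\pi^4\omega^4\le\pi^3\omega^2/\eta$. The result is

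$$B\,\mathrm E|\mathrm E_0e_B-\pi|=o\{(M\,\mathrm ES_+)^{1/2}\}.$$

Since $\mathrm ES_+=B\,\mathrm Ee_B$, it follows that $\mathrm ES_+\sim M$. With (A6), we obtain

$$\mathrm E|B\,\mathrm E_0e_B-M|=o(M).\tag{A9}$$

*Step 6: concentration.* For $u\ge0$, let $\varphi(u)=\min(u/M-1,1)$. By exchangeability,

$$\mathrm E\{(S_+-M)\varphi(S_+)\}=\mathrm E\{(B\,\mathrm E_0e_B-M)\varphi(S)\}+\mathrm E[(Be_B-M)\{\varphi(S_+)-\varphi(S)\}].$$

The first term on the right is $o(M)$ by (A9). The difference $\varphi(S_+)-\varphi(S)$ lies between zero and $(S_+-S)/M$, and vanishes if $S>2M$. The second term is therefore at most

$$\frac BM\mathrm E\Big\{\frac{|\zeta|^3}{(1+Q)^2};\,S\le2M\Big\}\le\frac{CB}M\mathrm E\{\pi^2(1+|x|^2)^{3/2};\,|x|^2\le2M/\eta\}.$$

In case I this is $O(1/n)$. In case II it is $O(\sqrt M)$ by (A8). In both cases it is $o(M)$. The function $(u/M-1)\varphi(u)$ is nonnegative, and bounded away from zero when $u/M$ is bounded away from one. Hence $S_+/M\to1$ in probability, that is, $\mathbf 1^TG\mathbf 1=m\{1+o_{pr}(1)\}$.

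*Step 7: from $\mathbf 1$ to $s$.* By Lemma 3, $(s-\mathbf 1)^TG(s-\mathbf 1)=O_{pr}(\|G\|)$. In case II this is $o_{pr}(m)$, since $m\to\infty$.

In case I, $m\to\beta/(1-\beta)$ for every fixed $\eta$. Applying (A6) with $\eta$ and with $2\eta$ gives

$$\tfrac12\eta\|G\|^2\le\mathrm{Tr}\,G-\mathrm{Tr}(ZZ^T+2\eta I)^{-1}=o_{pr}(1).$$

This proves the last claim of the lemma. In both cases, the triangle inequality now gives $s^TGs=m\{1+o_{pr}(1)\}$. ∎

### A.4 Proof of Lemma 5

We use three known inequalities.

- Latała (2005): a matrix $M$ with independent centred entries satisfies
$$\mathrm E\|M\|\le C\Big\{\max_i\Big(\sum_j\mathrm EM_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathrm EM_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathrm EM_{ij}^4\Big)^{1/4}\Big\}.$$
- Schur's inequality: $\|M\circ\Omega\|\le\|M\|$ for every correlation matrix $\Omega$.
- Bonami's inequality (O'Donnell, 2014, Chap. 9): a polynomial $\xi$ of degree at most two in independent random signs satisfies $\|\xi\|_4\le3\|\xi\|_2$.

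*Step 1: negative moments of $\delta_b$.* In Steps 1 and 2 we condition on $Z$. By Lemmas 3, 4 and 6, we may assume that $\max_b|s_b-1|=o(1)$, $\max_{b,i}|z_{bi}|\le n^{1/4}$ and $\|K\circ K\|\le C$. We may also assume that the first two limits in Lemma 4 hold.

The Berry–Esseen theorem gives $\Pr(|f_{jb}|\le t)\le Ct$ for $t\ge n^{-1/4}$. If $\delta_b\le t^2$, then at least half of the independent variables $|f_{1b}|,\dots,|f_{kb}|$ are at most $\sqrt2\,t$. Hence

$$\Pr(\delta_b\le t^2)\le(Ct)^{k/2},\qquad t\ge n^{-1/4}.$$

For $k\ge20$, the event $\mathcal E=\{\min_b\delta_b>n^{-1/2}\}$ thus has probability tending to one, and $\mathrm E(\delta_b^{-4};\mathcal E)\le C$. Since $\|\delta_b-s_b\|_4\le Ck^{-1/2}$,

$$\max_b\|(\delta_b^{-1}-1)1_{\mathcal E}\|_2\le Ck^{-1/2}+o(1).\tag{A10}$$

*Step 2: proof of (8).* The vector $\delta$ has mean $s$ and covariance at most $2k^{-1}K\circ K$. Therefore

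$$\mathrm E\{(\delta-s)^T\Lambda^{-1}(\delta-s)\}\le C/(kr),$$

and $\delta^T\Lambda^{-1}\delta=\{1+o_k(1)\}/r$. Put $x=\Lambda^{-1}\delta$. Then $\mathrm E|x|^2\le C/r$ and $\delta=\tau ZZ^Tx+\sigma^2x$. The Cauchy–Schwarz inequality applied to this decomposition gives

$$\delta^T(\tau ZZ^T+\sigma^2\Delta)^{-1}\delta\le\tau|Z^Tx|^2+\sigma^2\sum_b\frac{x_b^2}{\delta_b}=\delta^T\Lambda^{-1}\delta+\sigma^2\sum_bx_b^2(\delta_b^{-1}-1).$$

Each $x_b$ is a polynomial of degree two in the signs. By Bonami's inequality and (A10), the expected absolute value of the last sum on $\mathcal E$ is at most $\{Ck^{-1/2}+o(1)\}/r$. This proves (8).

*Step 3: splitting the counts.* Divide $\{1,\dots,n\}$ into at most $2^k$ cells according to the value of $(U_{1i},\dots,U_{ki})$. Let $\Pi$ be the projection onto vectors that are constant on cells. Put $Z'=Z(I-\Pi)$ and $K'=Z'Z'^T/n$.

Let $\nu_b$ be the unit vector in the direction of $(f_{1b},\dots,f_{kb})$, and put $\Omega_{bb'}=\nu_b^T\nu_{b'}$. Since $\Pi\succeq U_jU_j^T/n$, we have $K\succeq K'+f_jf_j^T/n$ for every $j$. By convexity,

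$$\frac1k\sum_jD_jKD_j\succeq\Delta^{1/2}(K'\circ\Omega)\Delta^{1/2}+\frac{\delta\delta^T}n.$$

It suffices to prove $\|K'\circ\Omega-I\|=o_k(1)$. The diagonal entries $s_b-|\Pi z_b|^2/n$ tend to one uniformly, by Lemma 3 and (A1). Only the off-diagonal part $O'$ remains.

From now on, condition on the signs and on the number of draws from each cell in each replication. This fixes $\Omega$, and the rows of $Z'$ are independent and centred. Two properties of the conditioning variables hold with probability tending to one, and we assume both.

First, by a binomial tail bound, no cell receives more draws than twice its size. Second,

$$\max_b\sum_{b'}\Omega_{bb'}^2\le\Big\|\sum_b\nu_b\nu_b^T\Big\|\le\frac{2B}k.\tag{A11}$$

Indeed, given the signs, the $\nu_b$ are i.i.d. By the central limit theorem, their law tends to the uniform law on the sphere, so $B^{-1}\sum_b\nu_b\nu_b^T\to I/k$ in probability.

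*Step 4: comparison with independent entries.* The subset decoupling in Lemma 6, now applied to the rows, gives

$$n\,\mathrm E\|O'\|\le4\,\mathrm E\|(Z'Z''^T)\circ\Omega\|,$$

where $Z''$ is an independent copy of $Z'$.

Consider a cell of size $l$ which receives $j\le2l$ draws in some replication. Make a Poisson$(2l)$ number of uniform draws from it, reusing the original draws as far as possible. By exchangeability, the conditional mean of the new counts, centred within the cell, is $\theta$ times the centred original counts. For $j\ge1$,

$$\theta=\mathrm E\min\{\mathrm{Poisson}(2l),j\}/j\ge1/2.$$

Using only fresh draws with probability $1-1/(2\theta)$ makes the factor exactly $1/2$. For $j=0$, both sides are zero.

Do this independently for all cells and rows. We obtain a matrix $\Xi$ of i.i.d. centred Poisson(2) variables with $\mathrm E\{\Xi(I-\Pi)\mid Z'\}=Z'/2$. By Jensen's inequality,

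$$n\,\mathrm E\|O'\|\le16\,\mathrm E\|(\Xi V^T)\circ\Omega\|,$$

where $V$ is an independent copy of $\Xi(I-\Pi)$. Latała's inequality gives $\mathrm E\|V\|\le C\sqrt n$.

Truncate the entries of $\Xi$ at a level $L$, and centre both parts, so that $\Xi=\Xi_1+\Xi_2$ with the entries of $\Xi_1$ bounded by $2L$. By the inequalities of Schur and Latała,

$$\mathrm E\|(\Xi_2V^T)\circ\Omega\|\le\mathrm E\|\Xi_2\|\,\mathrm E\|V\|\le\epsilon_Ln,$$

where $\epsilon_L\to0$ as $L\to\infty$.

A centred variable bounded by $2L$ is dominated in the convex order by $\sqrt{2\pi}\,L$ times a standard normal variable. Also, $\mathrm N(0,VV^T)$ is dominated by $\mathrm N(0,\|V\|^2I)$. Apply the first comparison to the entries of $\Xi_1$, and then the second to the rows of the product, given $V$. With $\Gamma$ a $B\times B$ matrix of independent standard normal variables, we get

$$\mathrm E\|(\Xi_1V^T)\circ\Omega\|\le CL\,\mathrm E\|V\|\,\mathrm E\|\Gamma\circ\Omega\|\le CLk^{-1/4}n.$$

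The last step uses Latała's inequality, (A11) and $\Omega_{bb'}^4\le\Omega_{bb'}^2$. Taking $L=k^{1/8}$ shows that $\|O'\|=o_k(1)$, which proves (7). ∎
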